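# A Shorter Bridge Past the Fifth Troll: An Elementary Proof of the Rates for High-Dimensional PCA With High Frequency Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chen, Mykland, and Zhang (2020) estimate large spot covariance and precision matrices from noisy, asynchronous prices by principal component analysis (PCA) and thresholding. We give a short, self-contained proof of their main theorems on this procedure. The covariance estimator is a sum of products of nested increments, and one martingale inequality controls it. Two matrix identities then replace eigenvector perturbation theory. We obtain all the original rates over the whole original range of dimensions $d$, with $d^{-1/2}$ improved to $d^{-1}$ and without requiring distinct eigenvalues. Our sampling assumptions are explicit. They include a sub-Gaussian bound on the averaged noise, which the original does not display. A counterexample shows that no moment condition can replace this bound.

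**KEYWORDS:** Factor model; Hanson–Wright inequality; Microstructure noise; Precision matrix; Spot covariance; Two-scales estimation

## 1. Introduction

An investor who wants today's minimum variance portfolio has to invert today's covariance matrix. The matrix is large, and it must be estimated from a short stretch of noisy prices recorded at different times.

Chen, Mykland, and Zhang (2020), henceforth CMZ, address this problem with the realized principal orthogonal complement thresholding estimator (realized POET). The results they introduce as their main theorems, Theorems 4 and 5, give its rates of convergence. Their Theorem 3 and Proposition 3 supply the number of factors and the thresholding step.

This article proves all four statements from the definition of the estimator, using three short lemmas and the textbook facts in Section 1.4. The fixed-dimension central limit theorem of CMZ is a separate result and is not treated.

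### 1.1. Concentration (in Econometrics and Probability)

The starting point is the smoothed two-scales realized variance (S-TSRV) of Mykland, Zhang, and Chen (2019), who discovered its cancellation of sampling-time and edge effects. CMZ expand its error into martingale and edge terms and then study moments of the spot estimator. For exponential bounds on related estimators, see Fan, Li, and Yu (2012) and Tao, Wang, and Zhou (2013).

We use no asymptotic expansion. We write the estimator exactly in a product form, whose simplest case is essentially the estimator of Zhou (1996), and apply a martingale version of the Hanson–Wright inequality (see Rudelson and Vershynin 2013). The Gaussian linearization in its proof is as in Hsu, Kakade, and Zhang (2012). Ziemann (2025) also uses martingale structure in place of decoupling.

### 1.2. From Covariance Matrices to Factors

POET is due to Fan, Liao, and Mincheva (2013), and Aït-Sahalia and Xiu (2017) developed a high frequency counterpart. The CMZ development uses the Davis–Kahan theorem, a projection identity, and the Sherman–Morrison–Woodbury formula. The closest general alternative we know combines the entrywise eigenvector bound of Fan, Wang, and Zhong (2018) with the generic POET theorem of Fan, Liu, and Wang (2018). A term of order $d^{-1}$ is already implicit in that eigenvector bound.

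None of these tools is needed here. We substitute the factor model into the eigenvector equation, following Bai and Ng (2002; 2020, equations (6) and (9)). With a suitable normalization, the resulting rotation matrix is visibly almost orthogonal, and a row-wise bound on the loadings follows in one more line. That bound gives both the covariance and the precision rates. The thresholding argument is that of Bickel and Levina (2008) and Rothman, Levina, and Zhu (2009).

### 1.3. Scope of the Result

Our conclusions contain those of CMZ, and we assume less about the factor structure. For the sampling scheme, CMZ refer to Conditions 1–4 of Mykland, Zhang, and Chen (2019). We have not been able to consult those conditions or the CMZ supplement, so our comparisons are with the main text of CMZ. Assumptions 1–3 below go beyond what is displayed there in three ways.

- The averaged noise is sub-Gaussian, whereas CMZ display a fourth-moment condition. Proposition 2 shows that their Theorem 4 is false under moment conditions alone, and that the Gaussian tail exponent cannot be lowered.
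- The bounds on the Itô coefficients are uniform over assets.
- The design is spelled out. The block grid is nonrandom and does not cluster in the estimation window, the two scales satisfy $J=O(K-J)$, and the block errors are conditionally centered at a specified lag.

Section 4 uses these assumptions only through the bound (7). Its proofs apply under any other sampling conditions that give (7) with probability tending to one.

### 1.4. Organization and Notation

Section 2 describes the data and the estimator. Section 3 contains the probabilistic results and Section 4 the algebraic ones. The proofs are in Appendices A–C.

The spectral, Frobenius, and elementwise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\max}$. The largest absolute column sum is $\|\cdot\|_1$, and the largest Euclidean row norm is $\|\cdot\|_{2,\infty}$. A symmetric $d\times d$ matrix satisfies $\|A\|\le\|A\|_1\le d\|A\|_{\max}$. Limits are taken as the sample size $n\to\infty$, and $n$ is always sufficiently large. The constant $C$ may change from line to line, and depends only on the fixed constants of the model.

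We use three standard facts, the last two also conditionally.

**(F1)** If $A$ and $H$ are symmetric, the $k$th eigenvalues of $A$ and $A+H$ differ by at most $\|H\|$ (Weyl's inequality).

**(F2)** A continuous local martingale $Z$ with $Z_0=0$ satisfies $E\exp(Z_u-\langle Z\rangle_u/2)\le1$. If $\langle Z\rangle_u\le v^2$, then $P(\sup_{w\le u}|Z_w|>z)\le2e^{-z^2/(2v^2)}$ (Revuz and Yor 1999, chap. IV).

**(F3)** If $P(|Z|>z)\le2e^{-z^2/v^2}$ for all $z>0$, then $\|Z\|_{L^p}\le Cv\sqrt p$ for $p\ge1$. If also $EZ=0$, then $Ee^{\lambda Z}\le e^{C\lambda^2v^2}$ for all real $\lambda$ (Vershynin 2018, Proposition 2.5.2).

## 2. Basic Setup

### 2.1. The Model

On $[0,\mathcal T]$, with filtration $(\mathcal F_u)$, the $d$ efficient log prices are

$$X_u=X_0+\int_0^u\mu_w\,dw+X^\circ_u,\qquad X^\circ_u=\int_0^u\sigma_w\,dW_w.$$

The spot covariance is $c_u=\sigma_u\sigma_u^\intercal$. We estimate it at a fixed time $t\in[0,\mathcal T)$.

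**Assumption 1 (Coefficients).** Each $c^{(r,s)}$ is a continuous Itô process. The processes $\mu^{(r)}$ and $c^{(r,s)}$, the drift of $c^{(r,s)}$, and $d\langle c^{(r,s)}\rangle_u/du$ are bounded by a constant $C_0$.

Each asset is observed at its own times, with additive noise $\epsilon^{(r)}$. Take a nonrandom grid $0=\tau_0<\dots<\tau_N=\mathcal T$ of mesh $\Delta$, with at least $M\ge1$ observations of each asset in each block $(\tau_{i-1},\tau_i]$. A bar denotes the average over an asset's own observations in a block, so the averaged prices are $\bar Y_i=\bar X_i+\bar\epsilon_i$.

Put $\mathcal H_i=\mathcal F_{\tau_i}$, with $\mathcal H_i=\mathcal F_0$ for $i\le0$. The sampling times and noise values in block $i$ are $\mathcal H_i$-measurable.

**Assumption 2 (Block errors).** For some integer $\ell\ge1$ and all $i,r$,

$$E\big(\bar X^\circ_i-X^\circ_{\tau_i}+\bar\epsilon_i\mid\mathcal H_{i-\ell}\big)=0,\tag{1}$$

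$$E\big(\exp\{M(\bar\epsilon^{(r)}_i)^2/C_0\}\mid\mathcal H_{i-\ell}\big)\le2.\tag{2}$$

For exogenous ($\mathcal F_0$-measurable) sampling times, however asynchronous, (1) just says that the noise is conditionally centered. Endogenous times are allowed whenever (1) holds. Dependence across assets is unrestricted.

### 2.2. The S-TSRV as a Sum of Products

Choose scales $K>J\ge1$. Set $L=K-J$, $b=K+J$, and $N^*(u)=\max\{i:\tau_i\le u\}$. For a scalar series $y_i$ of block averages, the weighted $K$-scale sum in Section 2.2 of CMZ is

$$\frac12\Bigg(\sum_{i=1}^{N^*(u)-b}+\sum_{i=J+1}^{N^*(u)-K}\Bigg)(y_{i+K}-y_i)^2=\frac12\sum_{j=b+1}^{N^*(u)}\big\{(y_{j-J}-y_{j-b})^2+(y_j-y_{j-K})^2\big\}.$$

The S-TSRV subtracts the same expression with $J$ and $K$ exchanged, and divides by $(1-b/N)L$. In the difference all squares cancel, and the $j$th term becomes $(y_{j-J}-y_{j-K})(y_j-y_{j-b})$.

The spot estimator is the increment of the S-TSRV over $(t,t+h]$, divided by $h$. It therefore equals

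$$\frac{Q(y)}{(1-b/N)h},\qquad Q(y)=\frac1L\sum_{j_0<j\le j_1}(y_{j-J}-y_{j-K})(y_j-y_{j-b}),\tag{3}$$

where $j_0=\max\{N^*(t),b\}$ and $j_1=N^*(t+h)$. The matrix estimator follows by polarization:

$$\hat c^{(r,s)}=\frac{Q(\bar Y^{(r)}+\bar Y^{(s)})-Q(\bar Y^{(r)}-\bar Y^{(s)})}{4(1-b/N)h}.\tag{4}$$

**Assumption 3 (Tuning).** We have $h\asymp(L\Delta)^{1/2}$, $d\to\infty$, and $h\log d\to0$. Also $N\Delta\le C_0$, $\ell\le J\le C_0L$, and

$$N^*(t+h)-N^*(t)\le C_0h/\Delta,\qquad \ell(\Delta+M^{-1})\le C_0L^{3/2}\Delta.\tag{5}$$

Our $h$ is the $\Delta T_n$ of CMZ, and the first sentence is exactly their asymptotic regime. The first inequality in (5) is automatic for equal blocks. For bounded $\ell$, the second says that $L$ is at least of order $(N/M)^{2/3}$, the order used by CMZ.

## 3. Concentration of the Spot Covariance Estimator

Say that a finite adapted sequence $\xi$ has *lag $\ell$ and size $v$* if

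$$E\exp\Big(\sum_iU_i\xi_i-\frac{v^2}2\sum_iU_i^2\Big)\le3\tag{6}$$

whenever each $U_i$ is $\mathcal H_{i-\ell}$-measurable. The constant 3 leaves room for a drift. The definition and the next lemma apply to any discrete filtration.

**Lemma 1 (Bilinear forms).** *Let $\xi$ have lag $\ell$ and size $u$, and let $\zeta$ have any lag and size $v$. Let $A$ be nonrandom, with $A_{ik}=0$ for $k>i-\ell$. Then for $p>0$,*

$$P\Big(|\xi^\intercal A\zeta|>3uv\big(\sqrt p\,\|A\|_F+p\|A\|\big)\Big)\le6e^{-p}.$$

In view of (4), fix $r$, $s$, and a sign, and write

$$x=X^{(r)}\pm X^{(s)},\qquad y_i=\bar Y_i^{(r)}\pm\bar Y_i^{(s)}=x_{\tau_i}+\eta_i.$$

The single error $\eta_i$ carries both the noise and the asynchronicity.

**Lemma 2 (Sizes of signal and error).** *Under Assumptions 1–3:*

*(i) The increments of $x$ over any nonrandom partition of mesh $\Delta'$ have lag 1 and size $C\sqrt{\Delta'}$, in the filtration of that partition.*

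*(ii) With $v^2=\Delta+M^{-1}$, the sequence $\eta$ has lag $\ell$ and size $Cv\sqrt\ell$. Also $\|\eta_i\|_{L^p}\le Cv\sqrt p$ for $p\ge1$.*

**Proposition 1 (Elementwise error).** *Under Assumptions 1–3, there is an event $\Omega_n$ of probability at least $1-C/d$ on which*

$$\|\hat c-c_t\|_{\max}\le C(h\log d)^{1/2}.\tag{7}$$

*Proof.* Lemmas 1 and 2 and Proposition 1 are proved in Appendix A. □

To see why (2) is there, let $\mathcal W_\alpha$ be the symmetric law with $P(|\xi|\ge u)=\exp(-u^\alpha)$. All its moments are finite.

**Proposition 2 (A tail condition is necessary).** *Let $X$ be Brownian motion on $[0,1]$ with covariance $\mathbf 1\mathbf 1^\intercal+I_d$, observed at times $j/n$ with noise independent of $X$. Use $N$ equal blocks of $M$ observations, $J=1$, and $h=(L/N)^{1/2}$. Consider two cases.*

*(i) The noise is iid $\mathcal W_{1/10}$ over times and assets, $M\le N$, $L=\lceil(N/M)^{2/3}\rceil$, and $d=\lceil\exp(3n^{1/10})\rceil$.*

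*(ii) For some $0<\alpha<2$, the variables $\sqrt M\bar\epsilon_i^{(r)}$ are iid $\mathcal W_\alpha$, $M=N$, $L=1$, and $d=\lceil\exp(3h^{-\alpha/2})\rceil$.*

*In both cases all our assumptions except (2) hold, and $P(\|\hat c-c_t\|_{\max}\ge1)\to1$.*

*Proof.* See Appendix C. □

## 4. High-Dimensional Covariance and Precision Matrices

### 4.1. Factor Model and Loadings

From now on write $c=c_t$. The loadings $B$ and idiosyncratic covariance $S$ at time $t$ may be random.

**Assumption 4 (Factor structure).** We have $c=BB^\intercal+S$, where $B$ is $d\times q$ and $q\ge1$ is fixed. For positive constants $\kappa,\vartheta_1,\vartheta_2$,

$$\|B\|_{\max}\le C_0,\quad\lambda_{\min}(B^\intercal B)\ge\kappa d,\quad\lambda_{\min}(S)\ge\vartheta_1,\quad\|S\|_1\le\vartheta_2.$$

This follows from Assumptions 4 and 5 of CMZ and the hypothesis of their Proposition 2. We do not need $B^\intercal B$ to be diagonal or to have distinct eigenvalues.

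Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\hat c$, with orthonormal eigenvectors $\hat\gamma_j$. Let $\hat B_k$ have columns $\max(\hat\lambda_j,0)^{1/2}\hat\gamma_j$ for $j\le k$. The next lemma is deterministic.

**Lemma 3 (Row-wise recovery of the loadings).** *Make Assumption 4. Let $\hat c$ be any symmetric matrix for which $\delta=\|\hat c-c\|_{\max}+d^{-1}$ is below a sufficiently small constant. Then*

$$\hat\lambda_q\ge\kappa d/2,\qquad\max_{k>q}|\hat\lambda_k|\le Cd\delta,\tag{8}$$

*and $\|\hat B_q-BO\|_{2,\infty}\le C\delta$ for some orthogonal $q\times q$ matrix $O$.*

*Proof.* See Appendix B. □

### 4.2. Convergence Rates of Realized POET

Assumptions 1–4 are in force throughout this subsection. Put

$$\varrho=(h\log d)^{1/2}+d^{-1}.$$

This is at most the CMZ rate $\omega_n=(h\log d)^{1/2}+d^{-1/2}$. Given $q_{\max}\ge q$ and a penalty with $\mathcal G\to0$ and $\mathcal G/\varrho\to\infty$, the estimators are

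$$\hat q=\underset{1\le k\le q_{\max}}{\arg\min}\Big\{d^{-1}\sum_{j>k}\hat\lambda_j+k\mathcal G\Big\},\qquad\hat B=\hat B_{\hat q},\qquad\hat S=\hat c-\hat B\hat B^\intercal.$$

**Theorem 1 (Number of factors; CMZ Theorem 3).** *On $\Omega_n$ we have $\hat q=q$. In particular, $P(\hat q=q)\to1$.*

**Theorem 2 (Elementwise rates; CMZ Theorem 4).** *On $\Omega_n$, and hence with probability at least $1-C/d$,*

$$\|\hat c-c\|_{\max}\le C(h\log d)^{1/2},\qquad\|\hat B\hat B^\intercal-BB^\intercal\|_{\max}\le C\varrho,\qquad\|\hat S-S\|_{\max}\le C\varrho.$$

Next, obtain $\hat S_*$ by applying thresholding rules $\phi_{rs}=\phi_{sr}$ to the off-diagonal entries of $\hat S$. At level $\chi$, these satisfy $\phi_{rs}(z)=0$ for $|z|\le\chi$, and $|\phi_{rs}(z)-z|\le\chi$ for all $z$. The realized POET is $\hat c_*=\hat B\hat B^\intercal+\hat S_*$. For $\nu\in[0,1)$, sparsity is measured by $m_d=\max_r\sum_s|S^{(r,s)}|^\nu$, with $0^0=0$.

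**Proposition 3 (Thresholding; CMZ Proposition 3).** *Let $C_*\varrho\le\chi\to0$, with $C_*$ a sufficiently large constant. On $\Omega_n$,*

$$\|\hat S_*-S\|\le3m_d\chi^{1-\nu}.$$

*If also $m_d\chi^{1-\nu}=o_p(1)$, then with probability tending to one, $\lambda_{\min}(\hat S_*)\ge\vartheta_1/2$ and $\|\hat S_*^{-1}-S^{-1}\|\le Cm_d\chi^{1-\nu}$.*

**Theorem 3 (Precision matrix; CMZ Theorem 5).** *Under all the conditions of Proposition 3, with probability tending to one, $\hat c_*$ is positive definite and*

$$\|\hat c_*^{-1}-c^{-1}\|\le Cm_d\chi^{1-\nu}.$$

*Proof.* Theorems 1–3 and Proposition 3 are proved in Appendix B. □

The choice $\chi=C_*\omega_n$ gives the threshold and rates of CMZ. The smaller choice $\chi=C_*\varrho$ is also allowed.

## Appendix A. Proofs of the Concentration Results

### A.1. Proof of Lemma 1

By scaling, take $u=v=1$. Put $Z=\xi^\intercal A\zeta$. Since $(A\zeta)_i$ is $\mathcal H_{i-\ell}$-measurable, Cauchy–Schwarz and (6) with $U=2\lambda A\zeta$ give

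$$(Ee^{\lambda Z})^2\le Ee^{2\lambda Z-2\lambda^2\|A\zeta\|^2}\;Ee^{2\lambda^2\|A\zeta\|^2}\le3\,Ee^{2\lambda^2\|A\zeta\|^2}.$$

Let $g$ be an independent standard normal vector, and let $a_k$ be the singular values of $A$. Apply (6) to $\zeta$ with $g$ held fixed. For $3|\lambda|\|A\|\le1$,

$$Ee^{2\lambda^2\|A\zeta\|^2}=Ee^{2\lambda g^\intercal A\zeta}\le3\,Ee^{2\lambda^2\|A^\intercal g\|^2}=3\prod_k(1-4\lambda^2a_k^2)^{-1/2}\le3e^{4\lambda^2\|A\|_F^2}.$$

Thus $Ee^{\lambda Z}\le3e^{2\lambda^2\|A\|_F^2}$. Markov's inequality for $e^{\pm\lambda Z}$, with $1/\lambda=\|A\|_F/\sqrt p+3\|A\|$, finishes the proof. □

### A.2. Proof of Lemma 2

(i) Regard $U$ as a predictable step process, and let $x^\circ$ be the martingale part of $x$. Since the drift is bounded,

$$\int U\,dx\le\int U\,dx^\circ+C\int U^2du+1.$$

The martingale on the right has quadratic variation at most $C\int U^2du$, and $\int U^2du\le\Delta'\sum U_i^2$. Hence (F2) gives (6).

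(ii) Up to a drift term bounded by $C\Delta$, the variable $\eta_i$ is a sum or difference of two coordinates of the vector in (1). Each coordinate is at most $|\bar\epsilon_i^{(r)}|$ plus the oscillation of $X^{\circ(r)}$ over block $i$, in absolute value. By (2) and (F2), it has sub-Gaussian tails of scale $Cv$ given $\mathcal H_{i-\ell}$. Now (F3) gives the moment bound. Together with (1) and $N\Delta\le C_0$, it also gives

$$E(e^{\lambda\eta_i}\mid\mathcal H_{i-\ell})\le e^{C\lambda^2v^2+C|\lambda|\Delta}\le e^{C\lambda^2v^2+1/N}.$$

Take $\lambda=\ell U_i$ and condition successively along one residue class modulo $\ell$. This yields

$$E\exp\Big\{\ell\sum_{i\text{ in the class}}(U_i\eta_i-C\ell v^2U_i^2)\Big\}\le e.$$

Hölder's inequality over the $\ell$ classes gives (6). □

### A.3. Proof of Proposition 1

Set $p=3\log d$, so that $ph\le1$. Write $Z=O_*(z)$ if $P(|Z|>Cz)\le Ce^{-p}$. Let $\gamma_u$ be the spot variance of $x$, and let $\xi_i=x_{\tau_i}-x_{\tau_{i-1}}$.

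All indices in (3) lie in $(j_0-b,j_1]$. Since $b\le CL$ and $L\Delta\le Ch^2$, their number $m$ is at most $Ch/\Delta$. Consequently,

$$z:=\Delta\big(\sqrt{pmL}+pL\big)\le Ch\sqrt{ph}.$$

By Lemma 2 and (5), $\xi$ has size $C\sqrt\Delta$ and $\eta$ has size $CL^{3/4}\sqrt\Delta$. An $m\times m$ matrix whose entries are bounded by 1 and vanish for $|i-k|>b$ satisfies

$$\|A\|_F\le C\sqrt{mL},\qquad\|A\|\le CL.\tag{9}$$

Substitute $y_i=x_{\tau_i}+\eta_i$ in $Q(y)$. There are three parts.

*Error times error.* This part consists of four sums $\pm L^{-1}\sum_i\eta_i\eta_{i-k}$ with $k\in\{J,K\}$, so $k\ge\ell$. Each has $\|A\|_F\le\sqrt m/L$ and $\|A\|\le1/L$. By Lemma 1, each is $O_*(\sqrt L\,\Delta(\sqrt{pm}+p))$, and hence $O_*(z)$.

*Error times signal.* This part is

$$\frac1L\sum_{j_0<j\le j_1}\Big\{(\eta_j-\eta_{j-b})\sum_{j-K<k\le j-J}\xi_k+(\eta_{j-J}-\eta_{j-K})\sum_{j-b<k\le j}\xi_k\Big\}.$$

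The coefficient of $\eta_i\xi_k$ is at most $4/L$ in absolute value and vanishes for $|i-k|>b$. Lemma 1 applies to the terms with $k\le i-\ell$. With the two sequences exchanged, it applies to those with $k>i$. By (9), both groups are $O_*(z)$.

There remain the terms with $i-\ell<k\le i$. Since $\ell\le J$, they occur only in the second product, and their sum is

$$\frac1L\sum_{j_0<j\le j_1}(w_{j-J}-w_{j-K}),\qquad w_i=\eta_i(x_{\tau_i}-x_{\tau_{i-\ell}}).$$

This telescopes, leaving at most $2L$ of the $w_i$. By Cauchy–Schwarz, Lemma 2(ii), and (F2)–(F3), we have $\|w_i\|_{L^p}\le Cpv\sqrt{\ell\Delta}\le CpL\Delta$. The displayed expression thus has $L^p$ norm at most $Cz$, and is $O_*(z)$ by Markov's inequality.

*Signal times signal.* This part is $\sum_{i,k}\alpha_{ik}\xi_i\xi_k$, where

$$\alpha_{ik}=L^{-1}\#\{j\in(j_0,j_1]:\ j-K<i\le j-J,\ \ j-b<k\le j\}.$$

These coefficients lie in $[0,1]$ and vanish for $|i-k|>b$. Cut every block into $R$ equal pieces, and expand the form in the finer increments. In (9), $m$ and $L$ are multiplied by $R$, while the squared size in Lemma 2(i) is divided by $R$. By Lemma 1, the two strictly triangular parts are therefore $O_*(z)$, with constants free of $R$.

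As $R\to\infty$ with $n$ fixed, the diagonal part converges in probability to the weighted quadratic variation

$$\sum_i\alpha_{ii}\int_{\tau_{i-1}}^{\tau_i}\gamma_u\,du=\int_t^{t+h}\gamma_u\,du+O(b\Delta).$$

The equality holds because $\alpha_{ii}=1$ for $j_0<i\le j_1-b$, and $\alpha_{ii}=0$ outside $(j_0-b,j_1]$. Since $b\Delta\le Cz$, the signal part is $\int_t^{t+h}\gamma_u\,du+O_*(z)$.

*Conclusion.* Assumption 1 and (F2) give $\sup_{t\le u\le t+h}|\gamma_u-\gamma_t|=O_*(\sqrt{ph})$. Adding the three parts, and using $b/N\le Ch^2$, we obtain

$$\frac{Q(y)}{(1-b/N)h}=\gamma_t+O_*(\sqrt{ph}).$$

There are at most $2d^2$ series in (4), so the total exceptional probability is at most $Cd^2e^{-p}=C/d$. □

## Appendix B. Proofs for Realized POET

### B.1. Proof of Lemma 3

Write $\hat c=BB^\intercal+H$, where $H=S+\hat c-c$. Then $\|H\|\le\|H\|_1\le Cd\delta$, and (F1) gives (8). It follows that $\theta:=\|H\|_1/\hat\lambda_q\le C\delta\le1/2$.

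Let $\hat\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_q)$, $V=\hat B_q\hat\Lambda^{-1}$, and $A=B^\intercal V$. The eigenvector equations $\hat cV=\hat B_q$ and $V^\intercal\hat cV=I_q$ become

$$\hat B_q=BA+HV,\qquad A^\intercal A=I_q-V^\intercal HV.\tag{10}$$

Since $\|V\|^2=1/\hat\lambda_q$, the second identity shows that every singular value $a$ of $A$ satisfies $|a-1|\le|a^2-1|\le\theta$. Replacing the singular values by 1 gives an orthogonal $O$ with $\|A-O\|\le\theta$.

By the first identity, $D:=\hat B_q-BO$ equals $B(A-O)+H\hat B_q\hat\Lambda^{-1}$. The absolute row sums of $H$ are at most $\|H\|_1$, so

$$\|D\|_{2,\infty}\le\theta\|B\|_{2,\infty}+\theta\|\hat B_q\|_{2,\infty}\le2\theta\|B\|_{2,\infty}+\tfrac12\|D\|_{2,\infty}.$$

Hence $\|D\|_{2,\infty}\le4\theta C_0\sqrt q\le C\delta$. □

For the rest of this appendix we work on $\Omega_n$. There $\delta\le C\varrho\to0$, so Lemma 3 applies.

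### B.2. Proof of Theorem 1

From $k-1$ to $k$, the criterion changes by $\mathcal G-\hat\lambda_k/d$. By (8), this is negative for $k\le q$, because $\mathcal G\to0$. It is positive for $k>q$, because $\mathcal G/\varrho\to\infty$. □

### B.3. Proof of Theorem 2

The first bound is (7). Replace $B$ by $BO$, which preserves $BB^\intercal$, the singular values, and the row norms. Then $\hat B=B+D$ with $\|D\|_{2,\infty}\le C\varrho$, and

$$\hat B\hat B^\intercal-BB^\intercal=\hat BD^\intercal+DB^\intercal.\tag{11}$$

The rows of $B$ and $\hat B$ are bounded, so every entry of (11) is at most $C\varrho$ in absolute value. The third bound follows from $\hat S-S=(\hat c-c)-(\hat B\hat B^\intercal-BB^\intercal)$. □

### B.4. Proof of Proposition 3

Choose $C_*$ so that $\|\hat S-S\|_{\max}\le\chi/2$. If $|S^{(r,s)}|\le\chi/2$, then $r\ne s$, since $\chi/2<\vartheta_1$, and the estimated entry is set to zero. Every other entry has error at most $3\chi/2$. In both cases,

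$$|\hat S_*^{(r,s)}-S^{(r,s)}|\le3\min\{|S^{(r,s)}|,\chi\}\le3|S^{(r,s)}|^\nu\chi^{1-\nu}.$$

Summing over a column gives the first claim. When $3m_d\chi^{1-\nu}\le\vartheta_1/2$, the others follow from (F1) and $\hat S_*^{-1}-S^{-1}=\hat S_*^{-1}(S-\hat S_*)S^{-1}$. □

### B.5. Proof of Theorem 3

Suppose $3m_d\chi^{1-\nu}\le\vartheta_1/2$, which has probability tending to one. Since $c\succeq S$ and $\hat c_*\succeq\hat S_*$, both $c$ and $\hat c_*$ are positive definite, with inverses of norm at most $2/\vartheta_1$.

Multiply $c=BB^\intercal+S$ by $c^{-1}$ on the left and by $B(B^\intercal B)^{-1}$ on the right. This gives

$$c^{-1}B=(I_d-c^{-1}S)B(B^\intercal B)^{-1}.$$

As $\|B(B^\intercal B)^{-1}\|\le(\kappa d)^{-1/2}$, we get $\|c^{-1}B\|\le Cd^{-1/2}$. The same argument gives $\|\hat c_*^{-1}\hat B\|\le Cd^{-1/2}$, because $\|\hat S_*\|\le C$ and $\hat B^\intercal\hat B=\hat\Lambda$. By (11),

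$$c^{-1}-\hat c_*^{-1}=(\hat c_*^{-1}\hat B)D^\intercal c^{-1}+\hat c_*^{-1}D(c^{-1}B)^\intercal+\hat c_*^{-1}(\hat S_*-S)c^{-1}.$$

Since $\|D\|\le\sqrt d\,\|D\|_{2,\infty}\le C\sqrt d\,\varrho$, the first two terms have norm at most $C\varrho$. The third has norm at most $Cm_d\chi^{1-\nu}$. Finally, $\varrho\le Cm_d\chi^{1-\nu}$, because $m_d\ge\min(1,\vartheta_1)$ and $C_*\varrho\le\chi\le1$. □

## Appendix C. Proof of Proposition 2

In case (i), $h^2\le2n^{-1/3}$. In case (ii), $h\log d\sim3h^{1-\alpha/2}$. Thus $h\log d\to0$ in both. The remaining assumptions, apart from (2), are immediate with $\ell=1$, $B=\mathbf 1$, and $S=I_d$.

Fix an asset $r$, and choose $j$ with both $j$ and $j+K$ in $(j_0,j_1]$. The form $Q(y)$ contains no squares, and the coefficient of $y_jy_{j-1}$ is $2/L$. In case (i), let $\xi,\xi'$ be single noise values from blocks $j$ and $j-1$. In case (ii), let them be $\sqrt M$ times the noise averages of those blocks. Then

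$$\hat c^{(r,r)}-c^{(r,r)}=\beta\xi\xi'+Z_1\xi+Z_2\xi'+Z_0,$$

where $Z_0,Z_1,Z_2$ do not involve $\xi,\xi'$. The constant $\beta$ is at least $u^{-2}$, with $u=n$ in case (i) and $u=h^{-1/2}$ in case (ii).

A signed average over the four sign changes of $(\xi,\xi')$ isolates $\beta\xi\xi'$. So at least one of these equally likely sign patterns gives an absolute error of at least $\beta|\xi\xi'|$. Taking $\alpha=1/10$ in case (i), we obtain

$$P\big(|\hat c^{(r,r)}-c^{(r,r)}|\ge1\mid X\big)\ge\tfrac14e^{-2u^\alpha}.$$

Given $X$, these events are independent over $r$, and $d\ge e^{3u^\alpha}$. The probability that none occurs is at most $\exp(-e^{u^\alpha}/4)\to0$. □

## References

Aït-Sahalia, Y., and Xiu, D. (2017), "Using Principal Component Analysis to Estimate a High Dimensional Factor Model With High-Frequency Data," *Journal of Econometrics*, 201, 384–399.

Bai, J., and Ng, S. (2002), "Determining the Number of Factors in Approximate Factor Models," *Econometrica*, 70, 191–221.

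Bai, J., and Ng, S. (2020), "Simpler Proofs for Approximate Factor Models of Large Dimensions," arXiv:2008.00254.

Bickel, P. J., and Levina, E. (2008), "Covariance Regularization by Thresholding," *The Annals of Statistics*, 36, 2577–2604.

Chen, D., Mykland, P. A., and Zhang, L. (2020), "The Five Trolls Under the Bridge: Principal Component Analysis With Asynchronous and Noisy High Frequency Data," *Journal of the American Statistical Association*, 115, 1960–1977.

Fan, J., Li, Y., and Yu, K. (2012), "Vast Volatility Matrix Estimation Using High-Frequency Data for Portfolio Selection," *Journal of the American Statistical Association*, 107, 412–428.

Fan, J., Liao, Y., and Mincheva, M. (2013), "Large Covariance Estimation by Thresholding Principal Orthogonal Complements," *Journal of the Royal Statistical Society*, Series B, 75, 603–680.

Fan, J., Liu, H., and Wang, W. (2018), "Large Covariance Estimation Through Elliptical Factor Models," *The Annals of Statistics*, 46, 1383–1414.

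Fan, J., Wang, W., and Zhong, Y. (2018), "An $\ell_\infty$ Eigenvector Perturbation Bound and Its Application to Robust Covariance Estimation," *Journal of Machine Learning Research*, 18; arXiv:1603.03516.

Hsu, D., Kakade, S. M., and Zhang, T. (2012), "A Tail Inequality for Quadratic Forms of Subgaussian Random Vectors," *Electronic Communications in Probability*, 17; arXiv:1110.2842.

Mykland, P. A., Zhang, L., and Chen, D. (2019), "The Algebra of Two Scales Estimation, and the S-TSRV: High Frequency Estimation That Is Robust to Sampling Times," *Journal of Econometrics*, 208, 101–119.

Revuz, D., and Yor, M. (1999), *Continuous Martingales and Brownian Motion* (3rd ed.), Berlin: Springer.

Rothman, A. J., Levina, E., and Zhu, J. (2009), "Generalized Thresholding of Large Covariance Matrices," *Journal of the American Statistical Association*, 104, 177–186.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18; arXiv:1306.2872.

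Tao, M., Wang, Y., and Zhou, H. H. (2013), "Optimal Sparse Volatility Matrix Estimation for High-Dimensional Itô Processes With Measurement Errors," *The Annals of Statistics*, 41, 1816–1864.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Zhou, B. (1996), "High-Frequency Data and Volatility in Foreign-Exchange Rates," *Journal of Business & Economic Statistics*, 14, 45–52.

Ziemann, I. (2025), "An Elementary Proof of the Hanson–Wright Inequality," arXiv:2509.00881.
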